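# A level-set proof of the almost sure representation of a product-limit estimator with partially known cure status

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safari, López-de-Ullibarri and Jácome stated an almost sure representation, uniform in time and covariate, for a version of Beran's estimator that keeps known cures in the risk set. We give a short, self-contained proof with the same remainder $(\log n/nh)^{3/4}$, the same kernels and bandwidths, and a subset of the assumptions. It rests on Bernstein's inequality for binomial variables and on one deterministic inequality for a pair of monotone functions. The statement as printed is false because its nonrandom centring is wrong. We prove it with the correct centring and show that the correction is necessary. Strong convergence and asymptotic normality follow.

## 1 Introduction

A mixture cure model (Boag, 1949) describes a population in which some members never experience the event under study. Sometimes a censored subject is known to be one of them. Safari, López-de-Ullibarri and Jácome (2021), henceforth SLJ, modified the estimator of Beran (1981) so that such subjects stay at risk. Their main result, Theorems 1 and 2, writes the estimation error as a sum of independent terms plus a remainder of order $r^{3/2}$, where

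$$r=\{\log n/(nh)\}^{1/2}.$$

Their proof follows Iglesias-Pérez and González-Manteiga (1999).

The hard part of such a result is the integral of one estimation error against another,

$$\int_0^t\Big(\frac1{\widehat J}-\frac1J\Big)\,d(\widehat N-N),\tag{1}$$

where $J$ is the at-risk function and $N$ is the subdistribution of the observed events. Both errors are $O(r)$ in supremum norm, but this only bounds (1) by $O(r)$.

Lo and Singh (1986) treated this term by cutting the time axis into a growing number of blocks and estimating the oscillations of both errors on them. Representations with exponent $3/4$ were extended to covariates by González-Manteiga and Cadarso-Suárez (1994), Van Keilegom and Veraverbeke (1997), Iglesias-Pérez and González-Manteiga (1999) and Du and Akritas (2002). A second route uses degenerate $U$-processes (Major and Rejtő, 1988; Stute, 1994). Ausset, Clémençon and Portier (2019) and Bladt and Henningsen (2026) take it for kernel estimators. Without covariates there is also a short martingale argument; see, for example, Cui and Papanicolaou (2026, Section S.4). Here that argument would need, besides Freedman's inequality, a separate uniform rate for $\widehat J$, control of subject-specific compensators, and a discretization of the covariate inside the stochastic integral.

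We use only the fact that $1/\widehat J$ and $1/J$ are both monotone. Their level sets at any given height differ by a single interval. Hence (1) is an average of errors of $\widehat N$ on single intervals, and it does not matter that $\widehat J$ and $\widehat N$ come from the same sample. The same observation handles the kernel, which is a difference of two monotone functions. No block decomposition of (1), oscillation bound for $\widehat J$, $U$-process or martingale is needed. Nor do we quote any convergence result for kernel estimators.

The printed theorem cannot be proved as it stands. Under the assumptions of SLJ, their estimator does not converge to the survival function (Proposition 1). A second, smaller nonrandom term is missing when smoothness in time is assumed on only part of the range of integration (Proposition 2). Our statements include these two terms and are otherwise those of SLJ.

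Section 2 sets out the model and the results, and Section 3 comments on the method. The assumptions and all proofs are in the Appendix. References to SLJ follow the arXiv version.

## 2 The cure model with partially known cure status

### 2.1 Notation

Let $Y\in[0,\infty]$ be the survival time, $C\ge0$ the censoring time, and $X$ a real covariate with density $m$. Put $T=\min(Y,C)$, $\delta=\mathbf 1(Y\le C)$ and $\nu=\mathbf 1(Y=\infty)$, and let $\xi$ indicate that $\nu$ is known. We observe $n$ independent copies of $(X,T,\delta,\xi,\xi\nu)$. Given $X=x$, the variables $Y$ and $C$ have distribution functions $F(\cdot\mid x)$ and $G(\cdot\mid x)$. As in SLJ, these are absolutely continuous on $[0,\infty)$, so ties and left limits can be ignored. Write $\Lambda=-\log(1-F)$ and

$$H(t\mid x)=P(T\le t\mid X=x),\qquad H^1(t\mid x)=P(T\le t,\delta=1\mid X=x),$$

$$H^{11}(t\mid x)=P(T\le t,\xi\nu=1\mid X=x),\qquad J=1-H+H^{11}.$$

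Borrowing a device from competing risks (Gray, 1988), set $Z=\infty$ if $\xi\nu=1$ and $Z=T$ otherwise. Then

$$\mathbf 1(Z\ge v)=\mathbf 1(T\ge v)+\mathbf 1(T<v,\xi\nu=1),\qquad J(v\mid x)=P(Z\ge v\mid X=x).$$

### 2.2 The estimators

For a kernel $K$ and a bandwidth $h$, let

$$\widetilde B_{hi}(x)=\frac{1}{nh\,m(x)}K\Big(\frac{x-X_i}h\Big),\qquad d_i(x)=\frac{\delta_i\widetilde B_{hi}(x)}{\sum_j\widetilde B_{hj}(x)\mathbf 1(Z_j\ge T_i)},$$

with $0/0=0$. The normalization cancels, so Nadaraya–Watson weights give the same $d_i$. The estimators of SLJ are

$$\widehat\Lambda_h^c(t\mid x)=\sum_{i:T_i\le t}d_i(x),\qquad 1-\widehat F_h^c(t\mid x)=\prod_{i:T_i\le t}\{1-d_i(x)\}.$$

Their population counterparts are

$$\Lambda^c(t\mid x)=\int_0^t\frac{dH^1(v\mid x)}{J(v\mid x)},\qquad 1-F^c=\exp(-\Lambda^c).$$

SLJ identify $\Lambda^c$ with $\Lambda$ in their equation (A4). We examine this in Section 2.4.

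### 2.3 Asymptotic results

Assumptions 1–4 of the Appendix concern a covariate interval $I$ and a time interval $[a,b]$. The bandwidth conditions are those of SLJ:

$$h\to0,\qquad \log n/(nh)\to0,\qquad nh^5/\log n=O(1).\tag{2}$$

Equivalently, $r\to0$ and $h^2=O(r)$. Their influence function is

$$\zeta_i(t,x)=\frac{\mathbf 1(Z_i\le t,\delta_i=1)}{J(Z_i\mid x)}-\int_0^t\mathbf 1(Z_i\ge v)\frac{dH^1(v\mid x)}{J^2(v\mid x)}.$$

For $U=H^1$ or $U=J$, define the smoothed function

$$U_h(t\mid x)=\frac1{m(x)}\int K(u)\,m(x-hu)\,U(t\mid x-hu)\,du.\tag{3}$$

The initial segment $[0,a]$, on which no smoothness in time is assumed, contributes the nonrandom term

$$\beta_n(x)=\int_0^a\frac{(J-J_h)(v\mid x)}{J^2(v\mid x)}\,d(H^1_h-H^1)(v\mid x).$$

If Assumption 3 holds on all of $[0,b]$, we may take $a=0$, and then $\beta_n=0$.

**Theorem 1.** *Under Assumptions 1–4 and (2),*

$$\widehat\Lambda_h^c(t\mid x)-\Lambda^c(t\mid x)=\sum_{i=1}^n\widetilde B_{hi}(x)\zeta_i(t,x)+\beta_n(x)+R_{n1}(t,x),$$

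*where, with probability one,*

$$\sup_{a\le t\le b,\ x\in I}|R_{n1}(t,x)|=O\{(nh)^{-3/4}(\log n)^{3/4}\}.$$

**Theorem 2.** *Under the same conditions,*

$$\widehat F_h^c(t\mid x)-F^c(t\mid x)=\{1-F^c(t\mid x)\}\Big\{\sum_{i=1}^n\widetilde B_{hi}(x)\zeta_i(t,x)+\beta_n(x)\Big\}+R_{n2}(t,x),$$

*and $R_{n2}$ obeys the same uniform almost sure bound.*

The next two consequences correspond to Corollary 1 and Theorem 3 of SLJ. Neither involves $\beta_n$.

**Corollary 1.** *Under the same conditions, $\widehat\Lambda_h^c-\Lambda^c$ and $\widehat F_h^c-F^c$ are almost surely $O(r)$, uniformly on $[a,b]\times I$.*

**Corollary 2.** *Suppose also that $(\log n)^3/(nh)\to0$ and $nh^5\to c^5$ with $c\ge0$. Fix $(t,x)\in[a,b]\times I$, and put $\Phi(y)=E\{\zeta_1(t,x)\mid X_1=y\}$ and $\Phi_1(y)=E\{\zeta_1^2(t,x)\mid X_1=y\}$. Then $(nh)^{1/2}(\widehat F_h^c-F^c)(t\mid x)$ converges in distribution to a normal law whose mean and variance are*

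$$c^{5/2}\{1-F^c(t\mid x)\}\frac{(m\Phi)''(x)}{2m(x)}\int u^2K(u)\,du,\qquad \{1-F^c(t\mid x)\}^2\frac{\Phi_1(x)}{m(x)}\int K^2(u)\,du.$$

### 2.4 Effect of the centring

The printed theorems have $\Lambda$ and $F$ in place of $\Lambda^c$ and $F^c$, and omit $\beta_n$. By Theorem 1, the printed hazard representation holds for a given model and bandwidth if and only if $\Lambda^c-\Lambda+\beta_n=O(r^{3/2})$ uniformly. Thus Theorem 1 contains every true case of it, and likewise for Theorem 2.

**Proposition 1.** *Let Assumption 1 hold, and let $(t,x)\in[a,b]\times I$.*

*(i) If $Y$ and $C$ are conditionally independent given $X$, then*

$$\Lambda(t\mid x)-\Lambda^c(t\mid x)=\int_0^t\frac{H^{11}(v\mid x)}{J(v\mid x)}\,d\Lambda(v\mid x).$$

*This vanishes if $H^{11}(t\mid x)=0$. It is at least $c_1^2(t-a)^2/2$ if the subdensities of $H^1$ and $H^{11}$ are at least $c_1>0$ on $[a,b]$.*

*(ii) Suppose instead that $Z=\min(Y,C^*)$ and $\delta=\mathbf 1(Y\le C^*,Y<\infty)$, where $C^*\in[0,\infty]$ is conditionally independent of $Y$ given $X$. Then $\Lambda^c(t\mid x)=\Lambda(t\mid x)$ and $F^c(t\mid x)=F(t\mid x)$.*

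Assumptions 1 and 7 of SLJ impose both the independence and the lower bounds in (i). Under their hypotheses, therefore, the estimator is inconsistent at every $t\in(a,b]$. The error is in their display (A3), which treats $\{C<t,\xi\nu=1\}$ as independent of $\{Y\ge t\}$, although the first event implies the second.

For a concrete case, let half the subjects be cured and every cure be identified. Let $C$ and the uncured lifetimes be standard exponential, with $X$, $Y$ and $C$ independent. Then $J(t)=(1+e^{-2t})/2$ and $dH^1=-dJ/2$. The survival estimator converges to $J(t)^{1/2}$, whereas the survival function is $(1+e^{-t})/2$. At $t=2$ these values are $0.71$ and $0.57$.

The identity $\Lambda^c=\Lambda$ does hold for Beran's estimator, for a cure threshold beyond $b$, and in the model of (ii). To our recollection, an improper censoring time of the kind in (ii) is used by Safari, López-de-Ullibarri and Jácome (2022), and we claim no novelty for it.

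**Proposition 2.** *There is a model satisfying Assumptions 1–8 of SLJ in which $\sup_{x\in I}|\beta_n(x)|$ is not $O(r^{3/2})$ for $h=n^{-1/5}$.*

## 3 Discussion

The exponent $3/4$ comes from a single balance. For any $\eta\in(0,1]$, the level-set inequality bounds the stochastic part of (1) by a multiple of $\eta r+r^2/\eta$, and we choose $\eta=r^{1/2}$. The $U$-process and martingale methods can give a smaller stochastic remainder, which we do not pursue.

Probability enters Theorems 1 and 2 only through Lemma 2, whose exceptional set does not depend on the kernel or the bandwidth. The theorems therefore also hold for any data-driven bandwidth sequence that satisfies (2) almost surely.

Several ingredients are classical. Lemma 2 is a relative deviation bound in the style of Vapnik and Chervonenkis (1974). Related bounds of Stute (1984) were applied to Beran's estimator by Dabrowska (1989). Lemma 1 comes from the layer-cake formula, and its case $\rho=0$ is essentially the integration-by-parts bound that Nadaraya (1965) used for kernels of bounded variation. The linearization and the passage from hazard to survival follow Breslow and Crowley (1974). Our contribution to the proof is the application of the two-function inequality to $1/\widehat J$ and $1/J$, which we have not seen elsewhere.

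## Appendix

**Assumption 1.** $I=[x_1,x_2]$ and $0\le a<b<\infty$. For some $\varepsilon>0$ and all $x\in I_\varepsilon=[x_1-\varepsilon,x_2+\varepsilon]$, we have $0<\gamma\le m(x)\le\Gamma$ and $J(b\mid x)\ge\theta>0$.

**Assumption 2.** The functions $m$, $H^1$ and $J$ have two derivatives in $x$, continuous on $[0,b]\times I_\varepsilon$.

**Assumption 3.** The function $H^1$ has two derivatives in $t$, continuous on $[a,b]\times I_\varepsilon$.

**Assumption 4.** $K$ is an even probability density that is zero outside $(-1,1)$ and has total variation at most $\lambda$.

These follow from Assumptions 1–5 and 8 of SLJ. The theorems do not need their Assumptions 6 and 7, or conditional independence. Below, intervals may be open, closed, half-open or empty.

**Lemma 1.** *Let $\mu$ be a finite signed measure and $\rho$ a finite measure on an interval of the extended real line. Suppose that $|\mu(A)|\le\rho(A)+\alpha$ for every subinterval $A$. If $f$ and $g$ are nondecreasing with values in $[0,M]$, then*

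$$\Big|\int(f-g)\,d\mu\Big|\le\int|f-g|\,d\rho+\alpha M.$$

*Proof.* The sets $\{f>u\}$ and $\{g>u\}$ are final segments of the interval. So one contains the other, and their difference $A_u$ is an interval. We have

$$f-g=\int_0^M\{\mathbf 1(f>u)-\mathbf 1(g>u)\}\,du,\qquad |f-g|=\int_0^M\mathbf 1_{A_u}\,du.$$

By Fubini's theorem,

$$\Big|\int(f-g)\,d\mu\Big|\le\int_0^M|\mu(A_u)|\,du\le\int_0^M\{\rho(A_u)+\alpha\}\,du=\int|f-g|\,d\rho+\alpha M.\qquad\square$$

Let $P$ and $P_n$ be the true and empirical laws of $(X,Z,\delta)$. A *box* is a set $B\times A\times\{1\}$ or $B\times A\times\{0,1\}$, where $B\subset\mathbb R$ and $A\subset[0,\infty]$ are intervals.

**Lemma 2.** *With probability one, for all large $n$, every box $W$ and every $\eta\in(0,1]$,*

$$|P_n(W)-P(W)|\le\eta P(W)+\frac{8\log n}{n\eta}.$$

*Proof.* Bernstein's inequality says that a binomial $(n,p)$ variable differs from $np$ by more than $(2nps)^{1/2}+2s/3$ with probability at most $2e^{-s}$. Take $s=6\log n$. For a fixed box, outside an event of probability at most $2n^{-6}$,

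$$|P_n(W)-P(W)|\le\Big\{\frac{12P(W)\log n}n\Big\}^{1/2}+\frac{4\log n}n\le\eta P(W)+\frac{7\log n}{n\eta}\quad\text{for all }\eta\in(0,1].\tag{4}$$

The quantiles of $X$ of orders $1/n,\dots,(n-1)/n$ divide the line into at most $2n-1$ cells. These are the quantile points themselves and the gaps they leave, and each gap has probability at most $1/n$. At most $2n^2$ intervals are unions of cells. Every interval lies between two of these that differ by at most two gaps.

Do the same for $Z$ on $[0,\infty]$. We obtain at most $8n^4$ boxes such that every box $W$ lies between two of them, $W^-\subset W\subset W^+$, with $P(W^+\setminus W^-)\le4/n$. Since $\sum16n^{-2}<\infty$, the Borel–Cantelli lemma shows that eventually (4) holds for all these boxes. Passing from $W^\pm$ to $W$ adds at most $8/n$, which is at most $\log n/(n\eta)$ once $\log n\ge8$. $\square$

**Proof of Theorem 1.** We work on the event of Lemma 2, with $n$ large. We drop $x$ from the notation, and all bounds are uniform in $x\in I$ and $t\in[a,b]$. Define measures on $[0,\infty]$ by

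$$\widehat N(A)=\sum_i\widetilde B_{hi}\,\delta_i\mathbf 1(Z_i\in A),\qquad \widehat Q(A)=\sum_i\widetilde B_{hi}\mathbf 1(Z_i\in A),$$

and put $\widehat J(v)=\widehat Q([v,\infty])$. Their expectations $N_h$ and $Q_h$ have mass at most $\Gamma/\gamma$. Identifying measures with their distribution functions, we have $N_h=H_h^1$ and $Q_h([v,\infty])=J_h(v)$. Put $N=H^1$ and $D=N_h-N$. The total variation of $D$ is bounded.

*Step 1: the kernel.* The nonnegative function $y\mapsto K\{(x-y)/h\}$ equals $f-g$, where $f$ and $g$ are its positive and negative variations on $(-\infty,y]$. Both are nondecreasing with values in $[0,\lambda]$. For an interval $A$, Lemma 2 allows us to apply Lemma 1 with

$$\mu=(P_n-P)(\,\cdot\times A\times\{1\}),\qquad \rho=\eta P(\,\cdot\times A\times\{1\}),$$

and also with $\{0,1\}$ in place of $\{1\}$. Divide by $hm(x)$ and set $c_0=8\lambda/\gamma$. For all intervals $A$ and all $\eta\in(0,1]$, this gives

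$$|(\widehat N-N_h)(A)|\le\eta N_h(A)+\frac{c_0r^2}\eta,\qquad |(\widehat Q-Q_h)(A)|\le\eta Q_h(A)+\frac{c_0r^2}\eta.\tag{5}$$

A second-order Taylor expansion in (3), whose linear term vanishes because $K$ is even, gives

$$\sup_{[0,b]}|D|+\sup_{[0,b]}|J_h-J|=O(h^2)=O(r).\tag{6}$$

Taking $\eta=r$ in (5), we conclude that

$$\sup_{[0,b]}|\widehat J-J|=O(r),\qquad \sup_{\text{intervals }A\subset[0,b]}|(\widehat N-N)(A)|=O(r).\tag{7}$$

In particular, on $[0,b]$ we have $\widehat J\ge\theta/2$ and $\phi:=1/\widehat J-1/J=O(r)$.

*Step 2: an identity.* By definition,

$$\widehat\Lambda_h^c(t)=\int_0^t\frac{d\widehat N}{\widehat J},\qquad L(t):=\sum_i\widetilde B_{hi}\zeta_i(t)=\int_0^t\frac{d\widehat N}J-\int_0^t\frac{\widehat J}{J^2}\,dN.$$

Expanding the square shows that

$$\phi=(J-\widehat J)/J^2+\phi^2\widehat J.\tag{8}$$

Therefore

$$\widehat\Lambda_h^c(t)-\Lambda^c(t)-L(t)=\int_0^t\phi\,d(\widehat N-N_h)+\int_0^t\phi\,dD+\int_0^t\phi^2\widehat J\,dN.\tag{9}$$

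The last integral is $O(r^2)$.

*Step 3: the main term.* The functions $f=1/\widehat J$ and $g=1/J$ are nondecreasing on $[0,t]$, with values in $[0,2/\theta]$. By Lemma 1 and (5) with $\eta=r^{1/2}$,

$$\Big|\int_0^t\phi\,d(\widehat N-N_h)\Big|\le r^{1/2}\int_0^t|\phi|\,dN_h+\frac{2c_0}\theta r^{3/2}=O(r^{3/2}).$$

*Step 4: the bias.* By Assumption 3 and (3), $D''$ is bounded on $[a,b]$. For $v\in[a,b]$, at least one of $v\pm h$ lies in $[a,b]$. Taylor's formula and (6) then give

$$|D'(v)|\le\frac2h\sup_{[a,b]}|D|+\frac h2\sup_{[a,b]}|D''|=O(h).$$

Hence $\int_a^t\phi\,dD=O(rh)=O(r^{3/2})$. This completes the proof when $a=0$.

If $a>0$, the integral over $[0,a]$ remains. Put $f(z)=\int_0^{z\wedge a}J^{-2}dN_h$ and $g(z)=\int_0^{z\wedge a}J^{-2}dN$. By (8) and Fubini's theorem,

$$\int_0^a\phi\,dD=\beta_n-\int_{[0,\infty]}(f-g)\,d(\widehat Q-Q_h)+O(r^2).$$

The functions $f$ and $g$ are bounded and nondecreasing. Moreover $f-g=O(r)$, by (6) and integration by parts against the bounded monotone function $J^{-2}$. As in Step 3, Lemma 1 and (5) with $\eta=r^{1/2}$ bound the last integral by $O(r^{3/2})$. $\square$

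**Proof of Theorem 2 and Corollary 1.** We have

$$L(t)=\int_0^tJ^{-1}d(\widehat N-N)+\int_0^t(J-\widehat J)J^{-2}dN=O(r),$$

by (7) and Lemma 1 with $g=0$ and $\rho=0$. Also $\beta_n=O(r)$ by (6). Theorem 1 therefore gives $\widehat\Lambda_h^c-\Lambda^c=O(r)$.

For $T_i\le b$ we have $0\le d_i\le\min\{1,2\lambda/(\gamma\theta nh)\}$ and $|1-d_i-e^{-d_i}|\le d_i^2$. Comparing the two products factor by factor,

$$\big|1-\widehat F_h^c(t)-e^{-\widehat\Lambda_h^c(t)}\big|\le\sum_{T_i\le b}d_i^2\le\frac{2\lambda}{\gamma\theta nh}\,\widehat\Lambda_h^c(b)=O(r^2).$$

It follows that

$$\widehat F_h^c-F^c=e^{-\Lambda^c}-e^{-\widehat\Lambda_h^c}+O(r^2)=(1-F^c)(\widehat\Lambda_h^c-\Lambda^c)+O(r^2).$$

This is $O(r)$, and substituting Theorem 1 gives Theorem 2. $\square$

**Proof of Corollary 2.** For each value of $\delta_1$, both $\zeta_1$ and $\zeta_1^2$ are functions of $Z_1$ that have bounded variation and are constant on $(t,\infty]$. Integrate them by parts against the subdistributions $H^1(\cdot\mid y)$ and $(1-J-H^1)(\cdot\mid y)$. Assumption 2 then shows that $\Phi$ and $\Phi_1$ are twice continuously differentiable. Since $\Phi(x)=0$,

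$$EL(t)=h^2\frac{(m\Phi)''(x)}{2m(x)}\int u^2K(u)\,du+o(h^2),\qquad nh\operatorname{Var}L(t)\to\frac{\Phi_1(x)}{m(x)}\int K^2(u)\,du.$$

The summands of $(nh)^{1/2}L(t)$ are independent and uniformly $O\{(nh)^{-1/2}\}$, so Lindeberg's theorem applies. If the limiting variance is zero, Chebyshev's inequality gives the degenerate limit.

Two terms of Theorem 2 remain. First, $(nh)^{1/2}r^{3/2}\to0$ by hypothesis. Second, Assumption 2 implies that $h^{-2}(J-J_h)/J^2$ converges uniformly on $[0,a]$ to a continuous function. The integral of a continuous function against $dD$ tends to zero, because $D\to0$ uniformly with bounded total variation. Thus $\beta_n=o(h^2)$ and $(nh)^{1/2}\beta_n\to0$. $\square$

**Proof of Proposition 1.** Since $Z\le Y$, we have $1-F\ge J\ge\theta$ on $[0,b]$, so $\Lambda$ is finite there.

(i) Independence gives $1-H=(1-F)(1-G)$ and $dH^1=(1-G)\,dF$. Hence

$$dH^1=(1-H)\,d\Lambda=(J-H^{11})\,d\Lambda.$$

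Divide by $J$ and integrate to obtain the identity. For the lower bound, use $J\le1$, together with $d\Lambda\ge dH^1\ge c_1\,dv$ and $H^{11}(v)\ge c_1(v-a)$ on $[a,b]$.

(ii) Here $J(v)=\{1-F(v)\}P(C^*\ge v\mid X=x)$ and $dH^1(v)=P(C^*\ge v\mid X=x)\,dF(v)$. Thus $dH^1/J=d\Lambda$. $\square$

**Proof of Proposition 2.** Let $m$ be a smooth positive density that is constant near $0$. Take $I\ni0$ large, $\varepsilon$ small, and $1<a<b<2$. Put $\kappa=10^{-3}$ and $\psi(s)=1-\cos2\pi s$. For $k\ge1$, put

$$\ell_k=64^{-k},\qquad E_k=[2^{-k},2^{1-k}],\qquad w_k(x)=\kappa2^{-k}\ell_k^2\cos(x/\ell_k).$$

For $t\in E_k$, prescribe

$$H^1(t\mid x)=\frac t8+w_k(x)\psi(t/\ell_k^2),\qquad J(t\mid x)=1-\frac t4-w_k(x)\psi'(t/\ell_k^2),\qquad H^{11}(t\mid x)=\kappa t.$$

At $t=0$ and on $[1,2]$, use the same formulas without the $w_k$ terms. Those terms vanish at the ends of $E_k$. They and their first two $x$-derivatives are $O(2^{-k})$, so all the required $x$-derivatives are continuous and bounded.

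These functions come from a cure model. With $H=1-J+H^{11}$, both $H^1$ and $H-H^1$ have densities at least $0.1$ on $[0,2]$, and $1-H\ge1/4$ there. Given $X$, take $Y$ and $C$ independent, with hazards $dH^1/(1-H)$ and $d(H-H^1)/(1-H)$ on $[0,2]$, and hazard rates $0$ and $1$ afterwards. This reproduces $H$ and $H^1$. The cure probability is at least $e^{-1}$, so the censoring times of cured subjects have subdensity at least $0.1/e>\kappa$ on $[0,2]$. Identifying each cure with a suitable probability, depending on $(C,X)$, gives $H^{11}(t\mid x)=\kappa\min(t,2)$.

For $t\ge1$, none of $H$, $H^1$ and $H^{11}$ depends on $x$. On $[1,2]$ they are linear with positive slopes. All the assumptions of SLJ therefore hold.

Let $\varphi(s)=\int K(u)\cos(su)\,du$, and note that $\varphi(1)<1$. At $x=0$ and for small $h$, the smoothing (3) multiplies $w_k$ by $\varphi(h/\ell_k)$. Consequently, on $E_k$,

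$$(J-J_h)\,D'=\kappa^24^{-k}\ell_k^2\{1-\varphi(h/\ell_k)\}^2\,\psi'(t/\ell_k^2)^2\ge0,$$

and this product is zero on $[1,a]$. Take $n=64^{5k}$, so that $h=\ell_k$. Keeping only the integral over $E_k$ and using $J\le1$, we obtain

$$\beta_n(0)\ge2\pi^2\kappa^2\{1-\varphi(1)\}^2\,8^{-k}\ell_k^2=2\pi^2\kappa^2\{1-\varphi(1)\}^2\,n^{-1/2}.$$

Since $r^{3/2}=n^{-3/5}(\log n)^{3/4}$, the ratio $\beta_n(0)/r^{3/2}$ is unbounded. $\square$

## References

Ausset, G., Clémençon, S., & Portier, F. (2019). Empirical risk minimization under random censorship: Theory and practice. arXiv:1906.01908.

Beran, R. (1981). *Nonparametric regression with randomly censored survival data*. Technical report, University of California, Berkeley.

Bladt, M., & Henningsen, T. (2026). Censored heteroscedastic extremes. arXiv:2608.09736.

Boag, J. W. (1949). Maximum likelihood estimates of the proportion of patients cured by cancer therapy. *Journal of the Royal Statistical Society B*, 11, 15–53.

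Breslow, N., & Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *Annals of Statistics*, 2, 437–453.

Cui, Y., & Papanicolaou, A. (2026). Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan–Meier survival estimation. arXiv:2611.24988.

Dabrowska, D. M. (1989). Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Annals of Statistics*, 17, 1157–1167.

Du, Y., & Akritas, M. G. (2002). Uniform strong representation of the conditional Kaplan–Meier process. *Mathematical Methods of Statistics*, 11, 152–182.

González-Manteiga, W., & Cadarso-Suárez, C. (1994). Asymptotic properties of a generalized Kaplan–Meier estimator with some applications. *Journal of Nonparametric Statistics*, 4, 65–78.

Gray, R. J. (1988). A class of K-sample tests for comparing the cumulative incidence of a competing risk. *Annals of Statistics*, 16, 1141–1154.

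Iglesias-Pérez, C., & González-Manteiga, W. (1999). Strong representation of a generalized product-limit estimator for truncated and censored data with some applications. *Journal of Nonparametric Statistics*, 10, 213–244.

Lo, S.-H., & Singh, K. (1986). The product-limit estimator and the bootstrap: Some asymptotic representations. *Probability Theory and Related Fields*, 71, 455–465.

Major, P., & Rejtő, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Annals of Statistics*, 16, 1113–1132.

Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications*, 10, 186–190.

Safari, W. C., López-de-Ullibarri, I., & Jácome, M. A. (2021). A product-limit estimator of the conditional survival function when cure status is partially known. *Biometrical Journal*, 63, 984–1005. arXiv:2402.07022.

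Safari, W. C., López-de-Ullibarri, I., & Jácome, M. A. (2022). Nonparametric kernel estimation of the probability of cure in a mixture cure model when the cure status is partially observed. *Statistical Methods in Medical Research*, 31. doi:10.1177/09622802221115880.

Stute, W. (1984). The oscillation behavior of empirical processes: The multivariate case. *Annals of Probability*, 12, 361–379.

Stute, W. (1994). Strong and weak representations of cumulative hazard function and Kaplan–Meier estimators on increasing sets. *Journal of Statistical Planning and Inference*, 42, 315–329.

Van Keilegom, I., & Veraverbeke, N. (1997). Estimation and bootstrap with censored data in fixed design nonparametric regression. *Annals of the Institute of Statistical Mathematics*, 49, 467–491.

Vapnik, V. N., & Chervonenkis, A. Ya. (1974). *Theory of Pattern Recognition* (in Russian). Moscow: Nauka.
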